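# The price of interpretability in identifying interactions between correlated binary predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Logic decision trees and logic regression describe an outcome through a few Boolean conjunctions, and they are interpretable as long as they use few predictors. We determine how small a model can be found in a given time when the predictors are correlated. Suppose that the regression function of a bounded outcome is an arbitrary function of a fixed number $m\ge2$ of conjunctions, which contain $k$ literals of $p$ binary predictors in total. For $m\le t\le k$, we give a procedure that runs in time $p^{O(t)}$ and, under every distribution of the predictors, reaches any fixed accuracy with $O(k^m/t^{m-1})$ predictors. Assuming the randomized exponential time hypothesis, we prove for $t\le k/\mathrm{polylog}(k)$ that this is the best worst-case size guarantee not depending on $p$, up to a polylogarithmic factor in $k$. With fewer predictors, no procedure with this running time can guarantee to explain even one percent of the variance. This holds for every type of model, for noise-free outcomes, and with all pairwise correlations below any fixed threshold. In this sense, polynomial time requires $k^{m-o(1)}$ predictors, whereas $k$ suffice if the predictors are independent. The lower bound rests on an agreement theorem for lists of partial assignments, which is derived from the coalescence of random maps.

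**Keywords** Logic decision trees · Interpretable machine learning · Variable selection · Correlated predictors · Exponential time hypothesis

## 1 Introduction

In genetic association studies, a fitted model should predict the outcome and also name a short list of variants that are responsible for the prediction. Logic regression (Ruczinski et al., 2003) and logicDT (Lau et al., 2024) pursue both goals by searching for a few Boolean combinations of binary predictors. In logicDT, the size of the model is governed by two numbers: the number $m$ of conjunctions (`max_conj`) and the total number $k$ of variables in them (`max_vars`).

Lau et al. (2024) prove that logicDT is consistent if its global search has converged. They also show that a search with a prescribed number of steps takes polynomial time. These results leave open whether a small and accurate model can be found quickly. Moreover, the authors assume that strong correlations have been removed by pruning, so that the predictors can be treated as independent, and they leave correlated predictors to future work.

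The underlying question is not tied to a particular search algorithm. If the truth is a model with $m$ conjunctions and $k$ variables, how many predictors does a computationally feasible procedure need to explain the outcome? For fixed $m$, prediction alone is possible in polynomial time. Any excess over $k$ is therefore a cost that arises only because the model is supposed to be small.

We answer this question for every fixed $m\geq 2$, from polynomial time almost up to exhaustive search. Table 1 summarizes the results.

**Table 1** Number of predictors needed for a fixed accuracy, for fixed $m\ge 2$ and a bounded outcome

| Predictors | Time | Sufficient | Not sufficient |
|---|---|---|---|
| Independent | polynomial | $k$ | |
| Arbitrarily dependent | polynomial | $O(k^m)$ | $k^m/\mathrm{polylog}(k)$ |
| Arbitrarily dependent | $p^{O(t)}$ | $O(k^m/t^{m-1})$ | $k^m/(t^{m-1}\mathrm{polylog}(k))$ |

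*The last column refers to worst-case guarantees that hold for all $p$, and it assumes the randomized exponential time hypothesis. In the last row, $m\le t\le k/\mathrm{polylog}(k)$.*

Thus, the number of conjunctions is the exponent of the price of interpretability. The lower bound only counts the predictors that a model reads, so it applies equally to trees, forests, and neural networks. It also persists when all pairwise correlations are small, so pruning does not remove it.

Section 2 reviews earlier work. The procedure and its guarantees are given in Sect. 3, and its optimality is the subject of Sect. 4. Sections 5 and 6 discuss and summarize the results. All proofs are given in the appendices.

## 2 Background and related work

### 2.1 Learning functions of few conjunctions

A disjunction of $m$ conjunctions, i.e., an $m$-term DNF, can be multiplied out into at most $k^m$ clauses of length $m$. It can therefore be learned in time $p^{O(m)}$ (Valiant, 1984; Pitt & Valiant, 1988). For noise-free data and a fixed accuracy, greedy covering yields a model with $O(k^m)$ predictors (Haussler, 1988). Blum and Singh (1990) showed that arbitrary Boolean functions of $m$ conjunctions are learnable in polynomial time for fixed $m$. Dhagat and Hellerstein (1994) obtained sparse models for DNFs with few terms and for decision lists with few alternations.

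Our upper bound extends this line of work to arbitrary real leaf values, arbitrary bounded noise, and larger time budgets. It combines three known techniques:

- residual fitting on level sets (Hébert-Johnson et al., 2018),
- extraction of an interpretable model from a black box (Craven & Shavlik, 1996),
- sequential covering (Rivest, 1987).

### 2.2 Lower bounds

For fixed $m$, the lower bounds known to us restrict the form of the fitted model. Two-term DNFs are NP-hard to learn by two-term DNFs (Pitt & Valiant, 1988). They are also NP-hard to learn weakly by DNFs with a constant number of terms (Khot & Saket, 2008) or by functions of a constant number of halfspaces (Ghoshal & Saket, 2021). These results do not exclude that a model of another form with $O(k)$ predictors can be found efficiently.

Other lower bounds concern targets whose number of terms grows. They cover DNFs (Daniely & Vardi, 2021), juntas and decision trees (Koch et al., 2023, 2024), monotone circuits (Cavalar et al., 2026), and sparse parities (Li et al., 2024; Gupta et al., 2026). To our knowledge, the optimal number of predictors has not been determined for any fixed $m\ge2$, not even for two-term DNFs.

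### 2.3 Agreement theorems

Our reduction starts from a construction of Dinur and Manurangsi (2018), who cover a formula by $L$ random blocks of clauses and compare partial assignments on the overlaps. Their agreement theorem treats one assignment per block and loses a factor $2^{(\log L)^{1/2+o(1)}}$. We need polynomially many assignments per block, a polylogarithmic loss, and a linear dependence on the inverse block density. Lists of assignments are also studied by Guruswami et al. (2024), and collisions within a list are controlled through codes by Li et al. (2024).

The growth argument in Lemma 3 is in the spirit of the entropy criterion for random walks (Kaimanovich & Vershik, 1983) and of color sampling in extremal graph theory (Tomon, 2024). The data are generated with pairwise cancelling masks, a device of Chaum (1988). Secret sharing and linear spans were used for the hardness of weak learning by Hirahara (2022) and Koch et al. (2024), respectively.

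## 3 Finding small logic decision trees

### 3.1 Preliminaries

Let $X\in\{0,1\}^p$, $p\ge2$, be the vector of predictors, and let $Y\in[0,1]$ be the outcome. A *literal* is a predictor $X_j$ or its negation $X_j^c$. A *term* is a conjunction of literals, and a *logic decision tree* is a decision tree that splits on terms.

For $m\le k\le p$, let $\mathcal P(p,m,k)$ be the class of distributions of $(X,Y)$ for which

$$\mathbb E[Y\mid X]=\mu(X),\qquad \mu(x)=g\big(T_1(x),\dots,T_m(x)\big).$$

Here, $g:\{0,1\}^m\to[0,1]$ is arbitrary, and the terms $T_1,\dots,T_m$ contain at most $k$ literals in total. The distribution of $X$ is unrestricted. These regression functions are the logicDT models with `max_conj` $=m$ and `max_vars` $=k$ that have constant leaves.

A procedure knows $p$, $m$, and $k$ and draws independent observations. For a set $S$ of predictors,

$$R^2(S)=\frac{\mathrm{Var}(\mathbb E[Y\mid X_S])}{\mathrm{Var}(Y)}$$

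is the largest fraction of the variance that any model based on $S$ can explain.

We write $[m]=\{1,\dots,m\}$, $\mathbb E_n$ for the sample mean, and $\log$ for the binary logarithm. Constants hidden in $O(\cdot)$ may depend on $m$ and on the other parameters that are declared fixed.

### 3.2 The algorithm

The procedure first fits an accurate model $h$ with many predictors. It then replaces the noisy outcome by $h$ and covers the data with rules on which $h$ is almost constant. The first stage is needed because, for a binary outcome, the values of $Y$ within a cell do not reveal whether $\mu$ is constant there.

Given an accuracy $\varepsilon$ and an integer $t$ with $m\le t\le k$, put

$$\ell=\lfloor t/m\rfloor,\qquad b=\lceil k/\ell\rceil,\qquad \eta=\varepsilon/7,\qquad \beta=\Big(\frac{\eta}{mb}\Big)^m .$$

Let $1/\gamma$ be the smallest integer such that

$$13\gamma(1+3k)^m\le \eta^2\beta/2, \tag{1}$$

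and let $\Gamma=\{0,\gamma,2\gamma,\dots,1\}$. A *rule* is a conjunction of at most $m$ disjunctions, each consisting of at most $\ell$ literals. A rule thus involves at most $t$ predictors.

**Algorithm 1: Fitting and condensing**

1. Set $h\equiv0$.
2. While there are a term $C$ with at most $m$ literals and $\theta\in\Gamma$ such that $\phi=C\cdot\mathbb 1(h\le\theta)$ satisfies $|\mathbb E_n[(Y-h)\phi]|>\gamma$: add $\pm\gamma\phi$ to $h$, using the sign of this mean, and clip $h$ to $[0,1]$.
3. Mark all observations as uncovered and start an empty list.
4. While more than $\eta n$ observations are uncovered: let $\nu$ be their empirical distribution, and search for a rule $E$ and a value $y\in\Gamma$ with
$$\nu(E)\ge\beta/2\qquad\text{and}\qquad\int_E|h-y|\,d\nu\le4\eta\,\nu(E). \tag{2}$$
If there is no such pair, leave the loop. Otherwise, append "if $E$, predict $y$" to the list and mark the observations in $E$ as covered.
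5. Return the model $f$ that predicts by the first rule that applies, and predicts 0 if none applies.

Each rule can be multiplied out into a disjunction of terms in the same predictors. Hence, $f$ is a logic decision tree.

### 3.3 Size of the fitted model

The following theorem bounds the size of $f$ without any condition on the dependence between the predictors. It is proven in Appendix 1.

**Theorem 1 (Small models under arbitrary dependence)** *Fix $m\ge1$ and $\varepsilon\in(0,1)$. Let $m\le t\le k\le p$ and $\delta\in(0,1)$. With $n=O(k^{8m}\log(p/\delta))$ observations from any distribution in $\mathcal P(p,m,k)$, Algorithm 1 runs in time $(2p+1)^t\,\mathrm{poly}(n)$ and returns a logic decision tree $f$ with*

$$O\!\left(\frac{k^m}{t^{m-1}}\right)$$

*predictors. With probability at least $1-\delta$, it satisfies $\mathbb E|f(X)-\mu(X)|\le\varepsilon$.*

For constant $\delta$, the running time is $p^{O(t)}$. The choice $t=m$ gives polynomial time and $O(k^m)$ predictors. The choice $t=k$ corresponds to exhaustive search and gives $O(k)$ predictors.

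### 3.4 Independent predictors

Under independence, the first stage can be combined with a permutation importance in the style of Breiman (2001), and no superfluous predictor is selected. The proof is also given in Appendix 1.

**Theorem 2 (No price under independence)** *Fix $m\ge1$ and $\varepsilon\in(0,1)$. There is a polynomial-time procedure with the following property for every distribution in $\mathcal P(p,m,k)$ with mutually independent predictors. With probability at least $2/3$, it returns a set $S$ of at most $k$ predictors, all occurring in $T_1,\dots,T_m$, such that $\mathbb E\big|\mathbb E[Y\mid X_S]-\mu(X)\big|\le\varepsilon$.*

## 4 Optimality

### 4.1 The lower bound

The *randomized exponential time hypothesis* (rETH) states that, for some $a>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{aM})$ with error probability at most $1/3$ (Impagliazzo et al., 2001). The following theorem is the main result. It is proven in Appendices 2 and 3.

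**Theorem 3 (Price of interpretability)** *Assume rETH. There is an absolute constant $c$ for which the following holds. Fix $m\ge2$, $\varepsilon>0$, and $\rho>0$. Let $t=t(k)$ be an integer function, computable in time polynomial in $k$, with $1\le t\le k/(\log k)^c$ for large $k$. Then no randomized procedure with running time $p^{O(t)}$ returns, with probability at least $2/3$, a set $S$ of predictors with*

$$|S|\le\frac{k^m}{\big(t\,(\log k)^c\big)^{m-1}}\qquad\text{and}\qquad R^2(S)\ge\varepsilon \tag{3}$$

*for all large $k$, all $p\ge k$, and all distributions in $\mathcal P(p,m,k)$ in which*

- *$Y$ is a fair bit that equals $T_1^c\oplus\dots\oplus T_m^c$ almost surely, and*
- *any two distinct predictors have a correlation of at most $\rho$ in absolute value.*

In these distributions, $k$ predictors determine the outcome exactly. Nevertheless, a polynomial-time procedure that may select almost $k^m$ predictors cannot be guaranteed to explain any fixed fraction of its variance.

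### 4.2 Consequences

In the distributions of Theorem 3, every model $f$ based on $S$ has $\mathbb E(f-\mu)^2\ge(1-R^2(S))/4$. For the model in Theorem 1, we have $(f-\mu)^2\le|f-\mu|$. The two theorems therefore match.

**Corollary 1 (Trade-off between time and model size)** *Assume rETH. Fix $m\ge2$ and $\varepsilon\in(0,1/4)$, and let $t\ge m$ be as in Theorem 3. Consider procedures that run in time $p^{O(t)}$ and achieve $\mathbb E(f-\mu)^2\le\varepsilon$ with probability at least $2/3$ throughout $\mathcal P(p,m,k)$. The best bound on the number of predictors in $f$ that such a procedure can guarantee for all $p$ is $k^m/t^{m-1}$, up to a factor $O((\log k)^{c(m-1)})$.*

The range of $\varepsilon$ cannot be enlarged, since the constant $1/2$ has error at most $1/4$. The construction also applies to the disjunctive and additive models of logic regression, as shown in Appendix 3.

**Corollary 2 (Disjunctions and sums of terms)** *Assume rETH, and let $m$, $\varepsilon$, and $t$ be as in Theorem 3. The guarantee (3) is also impossible in time $p^{O(t)}$ for the distributions in which $Y$ is a fair bit that almost surely equals both the disjunction and the sum of $2^{m-1}$ terms with at most $k$ literals in total.*

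For $m=2$, this shows that multiplying out a two-term DNF into $O(k^2)$ clauses is optimal in polynomial time, up to a polylogarithmic factor, among all types of models.

### 4.3 Idea of the proof

The predictors encode assignments to blocks of clauses of a formula. Each observation activates $m$ blocks and splits $Y$ into $m$ masked shares. The masks cancel only between assignments that agree on the overlaps of their blocks.

There are about $k^m$ choices of active blocks. Suppose that the selected assignments can be ordered so that each agrees with later ones on the overlaps with fewer than $\Delta$ blocks. Then they reveal $Y$ for at most $|S|\Delta^{m-1}$ of these choices. A small informative set must therefore contain a subset in which agreement is frequent.

The agreement theorem shows that such a subset exists only if the formula is almost satisfiable. For blocks that contain about a $1/t$ fraction of the formula, it applies as soon as $\Delta$ exceeds $t$ by a polylogarithmic factor.

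## 5 Discussion

The results explain what a global search such as the one in logicDT can achieve. Under rETH, no polynomial-time search can guarantee an accurate model for all correlated designs if `max_vars` is of the order of the true $k$ and $m\ge2$. This holds for every cooling schedule and every set of moves. A guarantee becomes possible for models with $O(k^m)$ predictors. Pruning by pairwise correlation does not restore the situation of Theorem 2, since the hard distributions pass every fixed pruning threshold.

The lower bound is a worst-case statement, and we do not claim that linkage disequilibrium in real data resembles the construction. In the hard instances, $\log p$ is a polynomial in $k$ that exceeds $k^m$. Theorem 3 therefore does not exclude size guarantees that grow with $p$, such as $k\cdot\mathrm{polylog}(p)$. The sample size and the constants in Theorem 1 have not been optimized, and Algorithm 1 has not been evaluated empirically.

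The exponent $m$ is attained when $g$ is the parity function. Other functions $g$ can be easier, since, e.g., a conjunction of terms is a single term. For $m$-term DNFs, Theorem 1 and Corollary 2 place the polynomial-time exponent between $1+\lfloor\log m\rfloor$ and $m$. Its value for $m\ge3$ remains open.

## 6 Conclusion

For functions of a fixed number $m\ge2$ of conjunctions with $k$ literals, time $p^{O(t)}$ suffices to find an accurate logic decision tree with $O(k^m/t^{m-1})$ predictors under arbitrary dependence. Under rETH and for $t\le k/\mathrm{polylog}(k)$, no type of model admits a guarantee that is uniform in $p$ and better by more than a polylogarithmic factor. For independent predictors, this price disappears.

## Appendix 1: Proofs of the upper bounds

Let $k_a$ be the number of literals of $T_a$, and let $U(x)=\{a:T_a(x)=0\}$ be the set of false terms. We regard $g$ as a function of this set, so that $\mu(x)=g(U(x))$. The first lemma concerns Steps 1 and 2 of Algorithm 1.

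**Lemma 1 (Accuracy of the first stage)** *Let $1/\gamma$ be any positive integer. Step 2 stops after at most $\gamma^{-2}$ updates. If $n\ge C_0\gamma^{-4}\log(p/(\gamma\delta))$ for a suitable constant $C_0=C_0(m)$, then with probability at least $1-\delta/2$, both $\mathbb E|h-\mu|$ and $\mathbb E_n|h-\mu|$ are at most $13\gamma(1+3k)^m$.*

*Proof* Each update lowers $\mathbb E_n(Y-h)^2$ by more than $2\gamma^2-\gamma^2$, and clipping does not increase it. The initial value is at most 1, which bounds the number of updates.

The final $h$ thus belongs to a family $\mathcal H$ that does not depend on the data and has $\log|\mathcal H|=O(\gamma^{-2}\log(p/\gamma))$. We apply Hoeffding's inequality and a union bound to the functions $(Y-h)C\mathbb 1(h\le\theta)$ and $|h-\mu|$ with $h\in\mathcal H$. With probability at least $1-\delta/2$, all their sample means are within $\gamma$ of their expectations. On this event, the final $h$ satisfies

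$$\big|\mathbb E[(\mu-h)\,C\,\mathbb 1(h\le\theta)]\big|\le2\gamma \tag{4}$$

for all $\theta\in\Gamma$ and all terms $C$ with at most $m$ literals, including the empty term.

Let $e_a(x)$ be the number of false literals of $T_a$ at $x$, and define

$$Q=\sum_{W\subseteq[m]}(3m)^{|W|}\,\sigma_W\prod_{a\in W}e_a,\qquad \sigma_W=2\cdot\mathbb 1\big(h\le g(W)\big)-1 .$$

Fix $x$ and write $U=U(x)$. Only sets $W\subseteq U$ contribute to $Q(x)$. The summand for $W=U$ has an absolute value $P\ge1$. The absolute values of the other summands add up to

$$P\Big(\prod_{a\in U}\Big(1+\frac1{3me_a}\Big)-1\Big)\le P\big(\exp(1/3)-1\big)\le P/2 .$$

Since $\sigma_U(\mu-h)=|\mu-h|$, it follows that $(\mu-h)Q\ge|\mu-h|/2$ at every point.

The product $\prod_{a\in W}e_a$ is a sum of $\prod_{a\in W}k_a$ terms with at most $m$ literals. Moreover, $h$ takes values in $\Gamma$, so that $\sigma_W=2\cdot\mathbb 1(h\le\theta)-\mathbb 1(h\le1)$ for some $\theta\in\Gamma$. Hence, $Q$ is a linear combination of the functions $C\mathbb 1(h\le\theta)$. By the inequality of arithmetic and geometric means, its absolute coefficients sum to at most

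$$3\prod_{a=1}^m(1+3mk_a)\le3(1+3k)^m .$$

Now (4) yields $\mathbb E|h-\mu|\le12\gamma(1+3k)^m$. The sample mean is larger by at most $\gamma$. □

The next lemma shows that there always is a rule of mass $\Omega((t/k)^m)$ on which all $m$ terms are almost constant.

**Lemma 2 (Almost pure rules)** *For every probability measure $\nu$ on $\{0,1\}^p$, there are a rule $E$ and a set $W\subseteq[m]$ with*

$$\nu(E)\ge\beta/2\qquad\text{and}\qquad\nu(E\cap\{U\ne W\})\le2\eta\,\nu(E).$$

*Proof* Split the literals of each $T_a$ into $b$ possibly empty parts of size at most $\ell$. Independently for each $a$, choose one part uniformly, and let $O_a$ be the disjunction of the negations of its literals. The probability $\pi_a(x)$ that $O_a(x)=1$ is 0 if $a\notin U(x)$, and it is at least $1/b$ otherwise.

For $W\subseteq[m]$, consider the random rule $E_W=\bigwedge_{a\in W}O_a$ and put

$$\alpha_W=\mathbb E\,\nu(E_W)=\int\prod_{a\in W}\pi_a\,d\nu .$$

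Choose $W$ to maximize $(mb/\eta)^{|W|}\alpha_W$. Since $\alpha_\emptyset=1$, we have $\alpha_W\ge\beta$. By maximality, $\alpha_{W\cup\{a\}}\le\eta\,\alpha_W/(mb)$ for all $a\notin W$.

If $\prod_{a\in W}\pi_a(x)>0$ and $U(x)\ne W$, then some $a\notin W$ has $b\pi_a(x)\ge1$. Therefore,

$$\mathbb E\,\nu(E_W\cap\{U\ne W\})\le b\sum_{a\notin W}\alpha_{W\cup\{a\}}\le\eta\,\alpha_W .$$

Thus, $\nu(E_W)-\nu(E_W\cap\{U\ne W\})/(2\eta)$ has expectation at least $\beta/2$. Any realization for which it is at least $\beta/2$ has both claimed properties. □

*Proof of Theorem 1* We have $b=O(k/t)$ and $1/\gamma=O(k^{2m})$, so the stated sample size suffices for Lemma 1. Each round of Step 4 covers a fraction of at least $\beta/2$ of the uncovered observations. The number of rounds is hence at most

$$r_0=\lceil(2/\beta)\ln(1/\eta)\rceil=O\big((k/t)^m\big),$$

and $f$ uses at most $t\,r_0=O(k^m/t^{m-1})$ predictors. There are at most $(2p+1)^m$ terms in Step 2 and at most $(m+1)(2p+1)^t$ rules in Step 4, which gives the running time.

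On the event of Lemma 1, (1) implies $\mathbb E_n|h-\mu|\le\eta^2\beta/2$. In each round of Step 4, we therefore have $\int|h-\mu|\,d\nu\le\eta\beta/2$. Take $E$ and $W$ from Lemma 2, and let $y\in\Gamma$ be closest to $g(W)$. As $\gamma\le\eta$,

$$\int_E|h-y|\,d\nu\le\eta\beta/2+2\eta\,\nu(E)+\gamma\,\nu(E)\le4\eta\,\nu(E).$$

So the search in Step 4 always succeeds.

Summing (2) over the rounds and adding the uncovered observations gives $\mathbb E_n|f-h|\le5\eta$. Hence, $\mathbb E_n|f-\mu|\le6\eta$. The logarithm of the number of lists with at most $r_0$ rules and values in $\Gamma$ is $O(k^m\log p)$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all these lists satisfy $\mathbb E|f-\mu|\le\mathbb E_n|f-\mu|+\eta$. This yields $\mathbb E|f-\mu|\le7\eta=\varepsilon$. □

*Proof of Theorem 2* Put $\zeta=\varepsilon/(6k)$. By Lemma 1, a function $h$ with $\mathbb E|h-\mu|\le\zeta$ is found in polynomial time with probability at least $5/6$.

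Let $X^{(j)}$ arise from $X$ by replacing $X_j$ with an independent copy, and put $I_j(h)=\mathbb E|h(X)-h(X^{(j)})|$. By independence, $X^{(j)}$ has the same distribution as $X$. Hence, $|I_j(h)-I_j(\mu)|\le2\zeta$. From $O(\zeta^{-2}\log p)$ fresh pairs of observations, all $I_j(h)$ can be estimated within $\zeta$ with probability at least $5/6$.

Let $S$ consist of the predictors whose estimate exceeds $3\zeta$. A predictor outside the terms has $I_j(\mu)=0$ and is not selected. Every predictor outside $S$ has $I_j(\mu)\le6\zeta$. Resampling the at most $k$ omitted predictors of the terms one after another thus changes $\mu$ by at most $6k\zeta$ in mean. By Jensen's inequality, $\mathbb E|\mu-\mathbb E[\mu\mid X_S]|\le\varepsilon$. □

## Appendix 2: An agreement theorem for lists

### Coalescence of random maps

Let $\Omega$ be a finite set. Two points *merge* under a family of maps $\Omega\to\Omega$ if they can be sent to a common point by two compositions of maps from the family. The two compositions may be different, and they may be empty.

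**Lemma 3 (Coalescence)** *Let $F$ be a random map $\Omega\to\Omega$ with an arbitrary distribution, let $F'$ be an independent copy, and let $s\ge1$ be an integer. There is a point $z\in\Omega$ such that $F(z)$ and $F'(z)$ merge under $2s$ further independent copies of $F$ with probability at least $1-(\log|\Omega|)/s$.*

*Proof* Take independent copies $F_1,F_1',\dots,F_s,F_s'$, and define

$$\mathcal R_0(u)=\{u\},\qquad \mathcal R_a(u)=\mathcal R_{a-1}(F_a(u))\cup\mathcal R_{a-1}(F_a'(u)).$$

Let $H_a=\min_u\mathbb E\log|\mathcal R_a(u)|$. Let $\psi_a$ be the minimum over $u$ of the probability that the two sets forming $\mathcal R_a(u)$ are disjoint.

Any two nonempty finite sets satisfy

$$\log|A\cup B|\ge\tfrac12\log|A|+\tfrac12\log|B|+\mathbb 1(A\cap B=\emptyset).$$

Since $\mathcal R_{a-1}$ is independent of $(F_a,F_a')$, this gives $H_a\ge H_{a-1}+\psi_a$. As $H_0=0$ and $H_s\le\log|\Omega|$, some $a$ has $\psi_a\le(\log|\Omega|)/s$.

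Let $z$ attain $\psi_a$. Whenever the two sets forming $\mathcal R_a(z)$ intersect, $F_a(z)$ and $F_a'(z)$ merge under the maps with index less than $a$. These are at most $2s$ copies, independent of $(F_a,F_a')$, and additional maps can only help. □

### Blocks, labels, and cores

Fix constants $\varepsilon_0\in(0,1)$ and $D\ge1$. Let $\Phi$ be a 3-CNF formula with $N$ clauses in which every variable occurs in at least one and at most $D$ clauses. Call $\Phi$ *far from satisfiable* if every assignment violates more than $\varepsilon_0N$ clauses. Given positive integers $\Delta\le L\le K\le N^{1/10}$, put

$$\lambda=\frac{\varepsilon_0}{34D},\quad s=\Big\lceil\frac{\log N}{\lambda}\Big\rceil,\quad r=\lceil\log N\rceil,\quad w=\Big\lceil\frac L\Delta\ln\frac1\lambda\Big\rceil,\quad d=\lceil N^{3/4}\rceil .$$

A *word* is an element of $[L]^w$. Every clause $C$ receives a *lead word* $A_C$ and $2sr$ *auxiliary words*. All words are independent and uniform. The clause belongs to *block* $i\in[L]$ if the letter $i$ occurs in one of its words. Let $V_i$ be the set of variables of the clauses in block $i$.

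The clauses belong to a given block independently, each with probability at most $(2sr+1)w/L=O((\log N)^2/\Delta)$. By Hoeffding's inequality, with probability $1-o(1)$,

$$|V_i|\le C_1N(\log N)^2/\Delta\qquad\text{for all }i, \tag{5}$$

where $C_1$ depends only on $\varepsilon_0$ and $D$.

We use the following notions.

- A *label* of block $i$ consists of the index $i$ and an assignment to $V_i$ that satisfies all clauses of the block.
- A set of labels is *separated* if any two of its labels from the same block differ in more than $d$ variables.
- For a label $u$ of block $i$ and a block $j\ne i$, a *$j$-partner* of $u$ is a label $u'\ne u$ of block $i$ or block $j$ that agrees with $u$ on $V_i\cap V_j$.
- A *$\Delta$-core* is a nonempty set of labels in which every label has a $j$-partner within the set for at least $\Delta$ blocks $j$.

**Theorem 4 (Agreement theorem for lists)** *If $\Phi$ is far from satisfiable, then with probability $1-o(1)$ as $N\to\infty$, there is no separated $\Delta$-core with at most $K$ labels.*

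*Proof* We describe cores by combinatorial objects that do not depend on the words. A *pattern* consists of

- a set $\Omega=[K']$ with $1\le K'\le K$,
- a block $i(u)$ and a set $J(u)\subseteq[L]\setminus\{i(u)\}$ of size $\Delta$ for each $u\in\Omega$,
- a point $\pi(u,j)\in\Omega\setminus\{u\}$ whose block is $i(u)$ or $j$, for each $u\in\Omega$ and $j\in J(u)$.

A *realization* identifies the points with distinct labels of the prescribed blocks, such that these labels are separated and each $\pi(u,j)$ is a $j$-partner of $u$. Every separated $\Delta$-core with at most $K$ labels realizes a pattern. The number of patterns is at most

$$K\big(L(K+1)^L\big)^K=\exp\big(O(N^{1/5}\log N)\big).$$

It therefore suffices to show that any fixed pattern has a realization with probability at most $\exp(-\Omega(\sqrt N))$, uniformly over the patterns.

Fix a pattern. Each word $A$ defines a map $F_A:\Omega\to\Omega$ by $F_A(u)=\pi(u,j)$, where $j$ is the first letter of $A$ that lies in $J(u)$. If there is no such letter, put $F_A(u)=u$. The *auxiliary maps* of a clause are the maps of its auxiliary words. In any realization, the following holds.

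> $(*)$ If two labels both assign a variable $\xi$ of a clause $C$ and merge under the auxiliary maps of $C$, then they give $\xi$ the same value.

To see this, let $A$ be a word of $C$, and let $u$ be a label that assigns $\xi$. If $F_A(u)=\pi(u,j)$ with $j$ as above, then $C$ belongs to block $j$, so that $\xi\in V_{i(u)}\cap V_j$. Hence, $F_A(u)$ also assigns $\xi$ and gives it the same value as $u$. This is trivial if $F_A(u)=u$. Induction along the two compositions proves $(*)$.

Let $F$ be the map of a uniform word. Let $\varphi(u,u')$ be the probability that $u$ and $u'$ do not merge under $2s$ independent copies of $F$. This quantity depends only on the pattern. We distinguish two cases.

*Case 1: Two distinct points $u,u'$ of the same block have $\varphi(u,u')\le1/2$.*

Say that a clause fails if $u$ and $u'$ do not merge under its auxiliary maps. These maps form $r$ independent batches of size $2s$. Hence, the clauses fail independently, each with probability at most $2^{-r}\le1/N$.

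In a realization, $u$ and $u'$ differ in more than $d$ variables. By $(*)$, every clause that contains one of these variables fails, so more than $d/3$ clauses fail. By Hoeffding's inequality, this has probability at most $\exp(-2(d/3-1)^2/N)=\exp(-\Omega(\sqrt N))$.

*Case 2: All distinct points $u,u'$ of the same block have $\varphi(u,u')>1/2$.*

Let $\tilde F$ equal $F$ or the identity, according to an independent fair coin. Points that merge under copies of $\tilde F$ also merge under the underlying copies of $F$. Lemma 3, applied to $\tilde F$, thus gives a point $z$ with $\mathbb E\,\varphi(\tilde F(z),\tilde F'(z))\le\lambda$. This point depends only on the pattern. Conditioning on the two coins yields

$$\mathbb E\,\varphi(F(z),F'(z))\le4\lambda\qquad\text{and}\qquad\mathbb E\,\varphi(z,F(z))\le2\lambda. \tag{6}$$

By the second inequality and the assumption of Case 2, $F(z)$ is another point of the block $i(z)$ with probability at most $4\lambda$. Furthermore, $F(z)=z$ has probability $(1-\Delta/L)^w\le\lambda$. Therefore, with probability at least $1-5\lambda$, the block of $F_A(z)$ is a letter of the uniform word $A$.

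For every clause $C$, put $z_C=F_{A_C}(z)$. Call $C$ *good* if

1. the block of $z_C$ is a letter of $A_C$, and
2. for every other clause $C'$ that shares a variable with $C$, the points $z_C$ and $z_{C'}$ merge under the auxiliary maps of $C$.

A clause shares variables with at most $3(D-1)$ others. The words $A_C$, $A_{C'}$, and the auxiliary words of $C$ are independent. By (6), $C$ thus fails to be good with probability at most $5\lambda+12D\lambda\le\varepsilon_0/2$.

Changing the words of one clause changes the number of good clauses by at most $3D$. By McDiarmid's inequality, the probability that more than $\varepsilon_0N$ clauses are not good is at most $\exp(-\varepsilon_0^2N/(18D^2))$.

It remains to show that a realization forces this event. If $C$ is good, then $C$ belongs to the block of $z_C$. So the label $z_C$ assigns all variables of $C$ and satisfies $C$. If two good clauses $C$ and $C'$ share a variable, then $z_C$ and $z_{C'}$ agree on it by $(*)$. These values therefore combine into one assignment that satisfies all good clauses. Since $\Phi$ is far from satisfiable, more than $\varepsilon_0N$ clauses are not good. □

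## Appendix 3: Proof of the lower bound

We use the PCP theorem with quasi-linear size (Ben-Sasson & Sudan, 2008; Dinur, 2007), in the form given as Theorem 6 by Dinur and Manurangsi (2018). There are constants $\varepsilon_0$, $D$, and $a$ and a polynomial-time algorithm that maps a 3-CNF formula with $M$ clauses to a 3-CNF formula with $N=O(M(\log M)^a)$ clauses, in which every variable occurs in at most $D$ clauses. Satisfiable formulas remain satisfiable, and unsatisfiable formulas become far from satisfiable.

With $c_0=a+1$, we have $N/(\log N)^{c_0}=o(M)$. Under rETH, no randomized algorithm can hence distinguish the two kinds of formulas in time

$$2^{O(N/(\log N)^{c_0})}. \tag{7}$$

### The data distribution

Let $L$ be a multiple of $m$, and divide the blocks into groups $G_1,\dots,G_m$ of equal size. Let $\Lambda$ be a set of labels, and let $q\ge1$ be an integer. For each $u\in\Lambda$, there are $q$ predictors $X_{u,1},\dots,X_{u,q}$. One observation is generated as follows, with all random choices independent.

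1. Choose the *active blocks* $v=(i_1,\dots,i_m)$ uniformly from $G_1\times\dots\times G_m$.
2. Choose fair bits $B_1,\dots,B_m$, and set $Y=B_1\oplus\dots\oplus B_m$.
3. For all $a<a'$ and every assignment $\tau$ to $V_{i_a}\cap V_{i_{a'}}$, choose a fair bit $M_{aa'}(\tau)=M_{a'a}(\tau)$.
4. For a label $u$ of the active block $i_a$, set
$$Z_u=B_a\oplus\bigoplus_{a'\ne a}M_{aa'}\big(u|_{V_{i_a}\cap V_{i_{a'}}}\big).$$
For all other labels, set $Z_u=0$.
5. For each $u$, choose $l_u\in[q]$ uniformly, and set $X_{u,l}=Z_u\cdot\mathbb 1(l_u=l)$.

Independent fair bits are added as further predictors until a prescribed number $p\geq qL$ is reached. Only the masks used in Step 4 have to be drawn, so an observation can be generated in time polynomial in $p$ and $N$.

**Lemma 4 (Properties of the distribution)**

*(a) Any two distinct predictors have a correlation of at most $2/q$ in absolute value.*

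*(b) If $\Lambda$ contains the restrictions $u_1,\dots,u_L$ of a satisfying assignment of $\Phi$ to $V_1,\dots,V_L$, then $Y=T_1^c\oplus\dots\oplus T_m^c$ for terms with $qL$ literals in total.*

*(c) Let $S$ be a set of predictors, and let $\Lambda_S$ be the set of labels that have a predictor in $S$. If $\Lambda_S$ contains no $\Delta$-core, then*

$$R^2(S)\le|S|\,\Delta^{m-1}(m/L)^m .$$

*Proof* (a) Every $X_{u,l}$ has mean $\alpha=m/(2Lq)\le1/(2q)$. The product of two distinct such predictors has a mean between 0 and $\alpha/q$. Their correlation thus lies between $-\alpha/(1-\alpha)$ and $1/(q(1-\alpha))$, and both bounds are at most $2/q$ in absolute value. The added predictors are independent of everything else.

(b) Put

$$T_a=\bigwedge_{i\in G_a}\ \bigwedge_{l=1}^qX_{u_i,l}^c .$$

Then $T_a^c=Z_{u_{i_a}}$. The labels $u_i$ agree on all overlaps. Hence, every mask that occurs in $T_1^c\oplus\dots\oplus T_m^c$ occurs exactly twice, and the sum equals $Y$.

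(c) No subset of $\Lambda_S$ is a $\Delta$-core. By repeatedly removing a label that violates the core condition, we can order $\Lambda_S$ such that each label $u$ has later $j$-partners for fewer than $\Delta$ blocks $j$. Let $J_u$ be the set of these blocks.

Condition on $v$. Then $Y$ and the variables $Z_u$, $u\in\Lambda_S$, are linear forms over $\mathbb F_2$ in independent fair bits. So either $Y$ is independent of $(Z_u)_{u\in\Lambda_S}$, or

$$Y=\bigoplus_{u\in\Lambda'}Z_u$$

as a linear form, for a nonempty set $\Lambda'\subseteq\Lambda_S$ of labels of active blocks. In the second case, call $v$ *revealing*.

Let $v$ be revealing, and let $u$ be the first label of $\Lambda'$, say of block $i_a$. For each $a'\ne a$, the mask $M_{aa'}(u|_{V_{i_a}\cap V_{i_{a'}}})$ occurs in $Z_u$ but not in $Y$. It must therefore occur in $Z_{u'}$ for another label $u'\in\Lambda'$. This label belongs to block $i_a$ or $i_{a'}$ and agrees with $u$ on $V_{i_a}\cap V_{i_{a'}}$. It is thus a later $i_{a'}$-partner of $u$, so that $i_{a'}\in J_u$.

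Hence, $v$ is determined by a label $u\in\Lambda_S$ and $m-1$ elements of $J_u$. At most $|S|\Delta^{m-1}$ of the $(L/m)^m$ values of $v$ are therefore revealing. For every other $v$, we have $\mathbb E[Y\mid X_S,v]=1/2$, since $X_S$ is a function of $(Z_u)_{u\in\Lambda_S}$ and of independent random choices. Consequently,

$$\mathrm{Var}(\mathbb E[Y\mid X_S])\le\mathrm{Var}(\mathbb E[Y\mid X_S,v])\le\tfrac14\,\mathbb P(v\text{ is revealing}),$$

and $\mathrm{Var}(Y)=1/4$. □

### The reduction

*Proof of Theorem 3* Put $c=c_0+3$, and suppose that a procedure as in the theorem exists. Let $\Phi$ be a formula with $N$ clauses that is either satisfiable or far from satisfiable, where $N$ is large.

*Parameters.* Put $q=\lceil2/\rho\rceil$, and let $L$ be the largest multiple of $m$ with $(qL)^m\le N^{1/10}$. Set

$$k=qL,\qquad K=k^m,\qquad t=t(k),\qquad\Delta=\big\lceil t(\log N)^{c_0+2}\big\rceil .$$

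Since $\log N=\Theta(\log k)$, we have

$$\Delta=O\big(t(\log k)^{c-1}\big). \tag{8}$$

As $t\le k/(\log k)^c$, it follows that $\Delta\le L\le K\le N^{1/10}$ for large $N$. Finally, put

$$p=k\cdot2^{\lceil C_1N(\log N)^2/\Delta\rceil}.$$

*Algorithm.* Draw the words of Appendix 2, and reject if (5) fails. Otherwise, list all labels. They give rise to at most $p$ predictors.

At most $\chi=(3N+1)^d$ assignments lie within Hamming distance $d$ of a given assignment, including itself. Greedy coloring therefore partitions the labels of each block into $\chi$ separated classes, some of which may be empty.

For each of the $\chi^L$ ways of choosing one class per block, let $\Lambda$ be the union of the chosen classes. Run the procedure on the resulting distribution, and stop it if it exceeds its time bound. Accept if some run returns a set $S$ with $|S|\le K$ such that $\Lambda_S$ contains a $\Delta$-core. This can be tested by repeatedly deleting labels that violate the core condition, since no label of a core is ever deleted.

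*Running time.* We have $\log(\chi^L)=O(N^{17/20}\log N)$ and $t\log p=O(N/(\log N)^{c_0})$. The total time $\chi^Lp^{O(t)}$ is hence of the form (7).

*Formulas that are far from satisfiable.* Every set $\Lambda$ considered by the algorithm is separated. By Theorem 4, with probability $1-o(1)$, none of them contains a $\Delta$-core with at most $K$ labels. The algorithm then rejects.

*Satisfiable formulas.* One of the sets $\Lambda$ contains all restrictions of a fixed satisfying assignment. By Lemma 4(a) and (b), its distribution is one on which the procedure must succeed. With probability at least $2/3$, this run returns a set $S$ that satisfies (3), so that $|S|\le K$. By (8),

$$|S|\,\Delta^{m-1}\Big(\frac mL\Big)^m\le(mq)^m\Big(\frac{\Delta}{t(\log k)^c}\Big)^{m-1}=O\Big(\frac1{\log k}\Big).$$

For large $N$, this is less than $\varepsilon\le R^2(S)$. By Lemma 4(c), $\Lambda_S$ contains a $\Delta$-core. The algorithm thus accepts with probability at least $2/3-o(1)$.

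Running the algorithm twice and accepting if either run accepts gives an error probability below $1/3$ in both cases. This contradicts rETH. □

*Proof of Corollary 2* Replace Step 5 of the data distribution by giving each label $u$ the two predictors

$$X_{u,0}=Z_u\qquad\text{and}\qquad X_{u,1}=(1-Z_u)\cdot\mathbb 1(\text{the block of }u\text{ is active}).$$

Given $v$, both are functions of $Z_u$, so Lemma 4(c) remains valid.

In the situation of Lemma 4(b), define for each $y\in\{0,1\}^m$ of odd parity the term

$$T_y=\bigwedge_{a=1}^m\ \bigwedge_{i\in G_a}X_{u_i,y_a}^c .$$

This term is true exactly if $(Z_{u_{i_1}},\dots,Z_{u_{i_m}})=y$. Hence, $Y$ is both the disjunction and the sum of these $2^{m-1}$ terms, which contain $2^{m-1}L$ literals in total. The proof of Theorem 3 now applies with $q=2^{m-1}$ in the choice of the parameters. □
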